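# Memory–Conservatism Bounds for Set-Membership Filters using Nested LMI Analytic Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-membership filters enclose the state of a system with bounded noise in a simple set, often an ellipsoid given by the analytic center of a linear matrix inequality (LMI). The error of one such enclosure is well understood. However, each enclosure is built on earlier ones, and the overestimation accumulates. In this work we determine how much of this *wrapping effect* is unavoidable over a horizon $T$, for linear systems of order $n$ with bounded state, nondegenerate process noise and matrices revealed online. Conservatism is measured in every direction, against the worst-case width of the exact set of consistent states.

We construct a filter from $L$ nested levels of analytic centers, each computed only to a constant log-determinant gap. Its ellipsoids have conservatism at most $2(4n)^{L/2}$. It stores $L^2n^2T^{1/L}$ bits, up to factors logarithmic in $n$ and in the conditioning of the system.

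We then show that the exponent $L/2$ is optimal. Let $L\ge2$ and $M\ge n\ge128\log T$, assume $T\ge n(16L^2M)^{L-1}$, and allow condition parameter $T^2$. With $\rho^2=n/(32\log T)$, every filter with $M$ bits, even a randomized one, has conservatism at least $\rho^{L-1}/2$, and at least $\rho^L$ if it outputs ellipsoids. The first bound also holds in exact arithmetic for filters that propagate sets from a family of VC dimension at most $M/\log_2T$. In particular, for superpolynomial horizons with $\log T=n^{o(1)}$, memory polynomial in $n$ forces conservatism $T^{\Omega(1)}$.

## 1. Introduction

Since the work of Schweppe [1] and Bertsekas and Rhodes [2], set-membership filters have been the standard way to obtain guaranteed state estimates from measurements with bounded noise. The exact set of consistent states becomes more complex at every step, so practical filters replace it by an ellipsoid [3], a zonotope [4] or a constrained zonotope [5]. An ellipsoid is commonly selected by volume, through a *maxdet* problem

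$$\max_Y\ \log|Y|\quad\text{s.t.}\quad Y\in\mathcal D, \tag{1.1}$$

where $\mathcal D$ is a compact convex set of positive semidefinite matrices described by LMIs [6]. The optimizer $Y_*\succ0$ is the analytic center, and a solver returns a feasible $Y_f$ with

$$\log|Y_*|-\log|Y_f|\le\epsilon. \tag{1.2}$$

Roig-Solvas and Sznaier [7] pointed out that worst-case estimation depends on the geometry of the ellipsoid and not only on its volume. They bounded the distance from $Y_f$ to $Y_*$ in terms of $\epsilon$.

However, the estimation error is governed by the distance to the *exact* set after many such replacements. The accumulated overestimation is known as the wrapping effect [8]. Without measurements, Kühn [8] made it sub-exponential using a cascade of parallelotopes, and it can be avoided for time-invariant systems [9]. Windowed filters control it for detectable time-invariant systems [10]. For a constant state, symmetric streaming algorithms achieve a factor $\sqrt n$ with polynomial memory, up to logarithms of the horizon and the conditioning [11, 12]. General filters are mostly compared by simulation [13]. To our knowledge, it was not known what conservatism a given memory permits when process noise and time-varying measurements act together.

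We study this question for the system

$$x_k=A_kx_{k-1}+B_kw_k,\qquad y_k=C_kx_k+v_k,\qquad \|w_k\|,\ \|v_k\|,\ \|x_k\|\le1, \tag{1.3}$$

where $x_k\in\mathbb R^n$, $1\le k\le T$ and $\|x_0\|\le1$. The data $(A_k,B_k,C_k,y_k)$ arrive at time $k$ and are generated by some trajectory. We assume that $B_k$ is invertible and that $\|A_k\|,\|B_k^{-1}\|,\|C_k\|\le\kappa$ for a condition parameter $\kappa\ge1$. Norms are Euclidean or spectral, and $\log$ is the natural logarithm.

Let $\mathcal S_t(y)$ be the set of values of $x_t$ consistent with the data up to time $t$. Let $\mathcal S_t^0$ be this set for the same matrices and zero outputs. Half the difference of two consistent trajectories is consistent with zero outputs, so $\mathcal S_t(y)-\mathcal S_t(y)\subseteq2\mathcal S_t^0$, with equality for $y=0$. Thus $\mathcal S_t^0$ gives the worst-case width of the exact set in every direction. A filter with outputs $\hat{\mathcal S}_t$ has *conservatism at most* $\alpha$ if, for all data and all $t\le T$,

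$$\mathcal S_t(y)\subseteq\hat{\mathcal S}_t,\qquad \hat{\mathcal S}_t-\hat{\mathcal S}_t\subseteq2\alpha\,\mathcal S_t^0. \tag{1.4}$$

In this work we bound from both sides the least conservatism $\alpha_{\rm ell}$ of a filter that keeps $M$ bits and outputs ellipsoids. Let $L\ge2$, $n\ge128\log T$ and $\kappa=T^2$. If $M$ lies between $T^{1/L}$ and $T^{1/(L-1)}$, with margins polynomial in $n$ that are given in Theorem 4.1, then

$$\Big(\frac{n}{32\log T}\Big)^{L/2}\le\alpha_{\rm ell}\le2\,(4n)^{L/2}. \tag{1.5}$$

The upper bound is attained by nesting analytic centers, and holds for all $n$ and $\kappa$. The lower bound holds for every algorithm, even when $A_k$ and $B_k$ are constant and only $C_k$ varies. Allowing arbitrary output sets only replaces the exponent $L/2$ by $(L-1)/2$.

Section 2 derives the upper bound and Section 3 the lower bounds. Section 4 combines them. Section 5 treats the classical single-ellipsoid recursion, and Section 6 concludes.

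## 2. Upper Bound Derivation

A *filter with $M$ bits* has a memory $\zeta_k\in\{0,1\}^M$. It computes $\zeta_k$ from $k$, $\zeta_{k-1}$ and the data of step $k$, and computes $\hat{\mathcal S}_k$ from $k$ and $\zeta_k$. These maps are arbitrary, and only the memory carried between steps is counted. For $X\succ0$ we write $\mathcal E(X)=\{z:z^TX^{-1}z\le1\}$.

### 2.1. Compression as a maxdet problem

Let $G_1,\dots,G_g$ be matrices with no common kernel, let $\Pi$ be a linear map onto $\mathbb R^m$, and put $\mathcal B=\{\xi:\|G_i\xi\|\le1\ \forall i\}$. We consider (1.1) over the standard S-procedure set

$$\mathcal D=\Big\{Y\succeq0:\ \Pi^TY\Pi\preceq\sum_i\lambda_iG_i^TG_i\ \text{ for some }\lambda\ge0\text{ with }\sum_i\lambda_i=1\Big\}.$$

This set is compact and convex, and it contains a positive definite matrix. Let $\theta(\epsilon)=-W_0(-e^{-1-\epsilon})$, where $W_0$ is the principal branch of the Lambert function. Equivalently, $\theta(\epsilon)$ is the root in $(0,1]$ of $\theta-1-\log\theta=\epsilon$.

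The following variant of John's theorem [14] uses the trace and eigenvalue estimates of [7].

**Lemma 2.1.** *Let $Y_f\in\mathcal D$ be positive definite, with multipliers $\lambda$. Given vectors $b_i$, let $\hat\xi$ minimize $\sum_i\lambda_i\|G_i\xi-b_i\|^2$.*

*(i) If $\|G_i\xi-b_i\|\le1$ for all $i$, then $\Pi\xi\in\Pi\hat\xi+\mathcal E(Y_f^{-1})$.*

*(ii) If (1.2) holds, then $\Pi\mathcal B\subseteq\mathcal E(Y_f^{-1})\subseteq\sqrt{m/\theta(\epsilon)}\;\Pi\mathcal B$.*

*Proof.* By the normal equations,

$$\|Y_f^{1/2}\Pi(\xi-\hat\xi)\|^2\le\sum_i\lambda_i\|G_i(\xi-\hat\xi)\|^2\le\sum_i\lambda_i\|G_i\xi-b_i\|^2.$$

This proves (i). Taking $b_i=0$ gives the first inclusion in (ii).

First-order optimality gives $\operatorname{Tr}(Y_*^{-1}Y)\le m$ for all $Y\in\mathcal D$. Hence the eigenvalues $\mu_i$ of $Y_*^{-1}Y_f$ satisfy $\sum_i(\mu_i-1-\log\mu_i)\le\epsilon$. Every term is nonnegative, so $Y_f\succeq\theta(\epsilon)Y_*$.

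Fix $c\ne0$ and let $h=\max_{\xi\in\mathcal B}c^T\Pi\xi>0$. By the Hahn–Banach theorem there are vectors $u_i$ with $\sum_i\|u_i\|=h$ and $c^T\Pi\xi=\sum_iu_i^TG_i\xi$ for all $\xi$. By Cauchy–Schwarz,

$$(c^T\Pi\xi)^2\le h^2\sum_i\frac{\|u_i\|}{h}\|G_i\xi\|^2 .$$

Thus $cc^T/h^2\in\mathcal D$, and therefore $c^TY_f^{-1}c\le mh^2/\theta(\epsilon)$. This is the second inclusion, written for support functions. ∎

From now on we take $\epsilon=1/14$, for which $\theta(\epsilon)\ge2/3$.

### 2.2. The nested filter

We compress blocks of time through their two endpoints, as is done in parallel Kalman filtering [15]. For $s<t$, let $\mathcal K_{s,t}(y)$ be the set of pairs $(x_s,x_t)$ joined by a trajectory that satisfies the state bounds and steps $s+1,\dots,t$ of (1.3). Write $\mathcal K_{s,t}=\mathcal K_{s,t}(0)$.

A *$\beta$-summary* of $[s,t]$ is a pair $(\hat z,X)$ such that

$$\mathcal K_{s,t}(y)\subseteq\hat z+\mathcal E(X),\qquad \mathcal K_{s,t}\subseteq\mathcal E(X)\subseteq\beta\,\mathcal K_{s,t}.$$

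**Lemma 2.2.** *A $\beta$-summary can be rounded to a $\sqrt{4/3}\,\beta$-summary that occupies $O(n^2\log(2n\kappa\beta))$ bits.*

*Proof.* Let $r=1/(2\kappa^2)$. Two endpoints of norm at most $r$ can be joined by setting all intermediate states to zero. Hence $\mathcal K_{s,t}$ lies between the balls of radii $r$ and $\sqrt2$, and $r^2I\preceq X\preceq2\beta^2I$. Since $\mathcal K_{s,t}(y)$ is nonempty, $\|\hat z\|\le\sqrt2(1+\beta)$.

Round the entries of $\hat z$ and of $\frac54X$ to the nearest multiples of $r^2/(25n)$, obtaining $\hat z'$ and $X'$. Then $\|\hat z'-\hat z\|\le r/10$ and $1.21X\preceq X'\preceq1.29X$. Consequently $\hat z+\mathcal E(X)\subseteq\hat z'+\mathcal E(X')$ and $\mathcal E(X)\subseteq\mathcal E(X')\subseteq\sqrt{4/3}\,\mathcal E(X)$. ∎

**Lemma 2.3.** *Each single step has a rounded 3-summary. Any number of $\beta$-summaries of consecutive intervals can be merged into a rounded $\sqrt{4n}\,\beta$-summary of their union.*

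*Proof.* The set $\mathcal K_{k-1,k}(y)$ is defined by four constraints $\|G_iz-b_i\|\le1$: two state bounds and two noise bounds. Take $\Pi=I$, $\lambda_i=1/4$ and $Y_f=\frac14\sum_iG_i^TG_i$. Then $\mathcal B\subseteq\mathcal E(Y_f^{-1})\subseteq2\mathcal B$, so Lemma 2.1(i) gives a 2-summary. Rounding gives a 3-summary.

Now let $(\hat z_i,X_i)$, $1\le i\le g$, summarize consecutive intervals with union $[s,t]$. For $\xi=(\xi_0,\dots,\xi_g)$ put

$$G_i\xi=X_i^{-1/2}(\xi_{i-1},\xi_i),\qquad b_i=X_i^{-1/2}\hat z_i,\qquad\Pi\xi=(\xi_0,\xi_g). \tag{2.1}$$

A consistent trajectory, sampled at the ends of the intervals, satisfies $\|G_i\xi-b_i\|\le1$ for all $i$. Splitting and concatenating trajectories gives $\mathcal K_{s,t}\subseteq\Pi\mathcal B\subseteq\beta\mathcal K_{s,t}$. Lemma 2.1 with $m=2n$ yields a $\sqrt{3n}\,\beta$-summary, and Lemma 2.2 finishes the proof. ∎

We organize the summaries by the merge-and-reduce rule of [16, 17]. Fix $L\ge1$ and let $g=\lceil T^{1/L}\rceil$. At each step the filter appends the summary of that step to a list, at level 0. Whenever the list holds $g$ summaries of a level $j\le L-2$, the filter merges them into one summary of level $j+1$.

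**Theorem 2.4.** *There is an absolute constant $C_0\ge1$ with the following property. For all $n,L,\kappa\ge1$ and $T\ge2$, the nested filter uses at most*

$$M_L=C_0\,L\,n^2\,T^{1/L}\big(L\log(2n)+\log\kappa\big)$$

*bits. It provides convex sets with conservatism at most $3(4n)^{(L-1)/2}$, and ellipsoids with conservatism at most $2(4n)^{L/2}$.*

*Proof.* At time $t$ the list covers $[0,t]$ by consecutive intervals. It holds at most $g$ summaries of each level, because $T\le g^L$. By Lemma 2.3 all of them are $\beta$-summaries with $\beta=3(4n)^{(L-1)/2}$. Lemma 2.2 gives the memory bound.

Form $G_i$ and $b_i$ as in (2.1) from the whole list, and let $\Pi\xi$ now be the last block of $\xi$. Then $\Pi\mathcal B\subseteq\beta\mathcal S_t^0$. The set $\{\Pi\xi:\|G_i\xi-b_i\|\le1\ \forall i\}$ contains $\mathcal S_t(y)$, and its difference set lies in $2\Pi\mathcal B$. This proves the first claim. Lemma 2.1 with $m=n$ encloses this set in an ellipsoid with conservatism at most $\sqrt{3n/2}\,\beta\le2(4n)^{L/2}$. ∎

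Each step solves at most $L$ maxdet problems, with LMIs of order at most $(Lg+1)n$, and only to the fixed gap $1/14$.

## 3. Lower Bounds on the Conservatism

A filter that receives many nearly orthogonal constraints cannot remember which of them were tight. This device, combined with the index problem of one-way communication [18], is used for static streams in [11, 19]. It hides one factor of order about $\sqrt n$.

Here we show that dynamics allow such factors to be multiplied. When a group of variables is eliminated, the hidden width of its feasible set becomes the hidden right-hand side of one constraint on the next group. The induction that exploits this is in the spirit of round elimination [20].

Throughout this section we assume

$$L\ge2,\qquad M\ge n\ge128\log T,\qquad T\ge n(16L^2M)^{L-1},\qquad\kappa\ge T^2, \tag{3.1}$$

and we set

$$N=16L^2M,\quad d=\Big\lfloor\frac n{2L}\Big\rfloor,\quad\rho=\sqrt{\frac n{32\log T}},\quad\sigma=\frac1{2\sqrt n},\quad\delta=\frac{\sigma\rho^{1-L}}{8T}.$$

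From (3.1) we have $\rho\ge2$, $\log N\ge4$ and $L\log N\le2\log T$. Therefore

$$d\ge\frac n{4L}\ge4\rho^2\log N\ge16\rho^2 .$$

By Hoeffding's inequality, two independent normalized sign vectors in $\mathbb R^d$ have inner product larger than $1/\rho$ in modulus with probability at most $2N^{-2}$. A union bound gives unit vectors $a_1,\dots,a_N\in\mathbb R^d$ with

$$|a_h^Ta_i|\le1/\rho\qquad(h\ne i). \tag{3.2}$$

### 3.1. The system

The state is $x=(p,q)$, where $p$ and $q$ each consist of $L$ *registers* in $\mathbb R^d$, written $p^{(j)}$ and $q^{(j)}$. The dynamics are time-invariant:

$$p_k=\tfrac12w_k',\qquad q_k=p_{k-1}+\delta w_k'',\qquad w_k=(w_k',w_k'').$$

If $2Ld<n$, the remaining coordinates are unmeasured copies of additional noise coordinates, and we ignore them.

All outputs are zero, so a measurement is the constraint $\|C_kx_k\|\le1$. We use four kinds of steps, where $f\in\mathbb R^d$ and $\|f\|\le\rho$.

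- **idle** has the rows $\delta^{-1}(p^{(j)}-q^{(j)})$ for all $j$.
- **reset**$_j$ has the rows of idle, except those of register $j$.
- **probe**$(f)$ has the rows of idle and the row $\sigma^{-1}f^Tp^{(1)}$.
- **link**$_j(f,i)$ has the rows of idle and the row $\delta^{-1}(f^Tp^{(j+1)}-a_i^Tp^{(j)})$.

Since $T\ge64n^L$, we have $\|B^{-1}\|,\|C_k\|\le2\rho/\delta=32T\sqrt n\,\rho^L\le T^2$. These data are therefore admissible.

We assemble steps into *words*. The only level-0 word for $f$ is probe$(f)$. For $1\le j\le L-1$, a level-$j$ word for $f$ is

$$\text{reset}_j,\ \ U_1,\dots,U_N,\ \ \text{link}_j(f,i),\ \ \text{reset}_j,\ \ \text{idle}, \tag{3.3}$$

where $c\in\{1,\rho\}^N$, $1\le i\le N$, and each $U_h$ is a level-$(j-1)$ word for $c_ha_h$. All level-$j$ words have the same length, which is at most $2N^j$. They reset only registers $1,\dots,j$.

Level-0 words are both *restrictive* and *permissive*. The word (3.3) is restrictive if $c_i=\rho$ and $U_i$ is restrictive. It is permissive if $c_i=1$ and all $U_h$ are permissive. The next two lemmas show that the two types constrain $f^Tp^{(j+1)}$ on scales that differ by about $\rho^j$.

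**Lemma 3.1.** *At some time during a restrictive level-$j$ word for $f$, every consistent trajectory satisfies $|f^Tp^{(j+1)}|\le\sigma\rho^{-j}+6\delta T$.*

*Proof.* The case $j=0$ is the probe constraint. Let $j\ge1$. By induction and $c_i=\rho\ge2$, at some time during $U_i$ we have $|a_i^Tp^{(j)}|\le\sigma\rho^{-j}+3\delta T$.

A register that is not reset moves by at most $2\delta$ per step, because $\|p_k^{(j)}-q_k^{(j)}\|\le\delta$ and $\|q_k-p_{k-1}\|\le\delta$. So $p^{(j)}$ moves by at most $2\delta T$ between that time and the link. The link adds an error of at most $\delta\le\delta T$. ∎

Call $p$ a *$j$-point* if its registers $1,\dots,j$ vanish, its registers below $L$ have norm at most $\sigma$, and $\|p^{(L)}\|\le\sigma\sqrt d$. Such a vector has norm at most $1/2$. For any two such vectors $p$ and $p'$, the dynamics and the state bound allow a move from a feasible state with first component $p'$ to the state $(p,p')$.

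Let $j\ge1$ and let $p$ be a $j$-point with $|f^Tp^{(j+1)}|\le\sigma$. Define $p[i]$ by replacing register $j$ of $p$ with $(f^Tp^{(j+1)})\,a_i$. This is a $(j-1)$-point, and three facts follow from the definitions and (3.2).

- **(F1)** The step reset$_j$ allows the first component to move from $p$ to $p[i]$, or back.
- **(F2)** If $c_i=1$, then $|c_ha_h^T\,p[i]^{(j)}|\le\sigma$ for every $h$.
- **(F3)** The step link$_j(f,i)$ allows the state to stay at $(p[i],p[i])$.

**Lemma 3.2.** *Let $p$ be a $j$-point with $|f^Tp^{(j+1)}|\le\sigma$. A permissive level-$j$ word for $f$ admits a consistent trajectory from any feasible state with first component $p$ to $(p,p)$.*

*Proof.* For $j=0$, move directly to $(p,p)$. For $j\ge1$, move to $p[i]$ by (F1). By (F2) and induction, each $U_h$ can be traversed so as to end at $(p[i],p[i])$. Cross the link by (F3) and return to $p$ by (F1). The idle step then leads to $(p,p)$. ∎

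### 3.2. Filters with finite memory

We define distributions $\mu_j^+(f)$ on permissive words and $\mu_j^-(f)$ on restrictive words. For $j=0$ both are concentrated on probe$(f)$. For $j\ge1$, choose $i$ uniformly, and choose the $c_h$ with $h\ne i$ uniformly and independently.

- Under $\mu_j^+(f)$, set $c_i=1$ and draw each $U_h$ independently from $\mu_{j-1}^+(c_ha_h)$.
- Under $\mu_j^-(f)$, set $c_i=\rho$, draw $U_i$ from $\mu_{j-1}^-(\rho a_i)$, and draw the other $U_h$ as before.

**Lemma 3.3.** *Start a deterministic filter with $M$ bits at any time and with any memory content. The distributions of its memory after a word from $\mu_j^+(f)$ and after a word from $\mu_j^-(f)$ differ in total variation by at most $j\tau$, where $\tau=\sqrt{2M\log2/N}$.*

*Proof.* The claim is trivial for $j=0$. For $j\ge1$, let $\mu^0$ be defined like $\mu_j^-(f)$, except that $U_i$ is drawn from $\mu_{j-1}^+(\rho a_i)$. Condition on $i$, on $c$ and on the other subwords. By induction, $\mu^0$ and $\mu_j^-(f)$ lead to final memories at distance at most $(j-1)\tau$.

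To compare $\mu^0$ with $\mu_j^+(f)$, draw all of $c$ uniformly and each $U_h$ from $\mu_{j-1}^+(c_ha_h)$. Let $Z$ be the memory after $U_N$. The $c_h$ are independent, so the mutual informations satisfy

$$\sum_iI(c_i;Z)\le I(c;Z)\le M\log2 .$$

Let $\Delta_i$ be the total variation distance between the laws of $Z$ given $c_i=1$ and given $c_i=\rho$. Each of these laws is at distance $\Delta_i/2$ from the law of $Z$. Pinsker's inequality therefore gives $I(c_i;Z)\ge\Delta_i^2/2$, and so $\frac1N\sum_i\Delta_i\le\tau$.

For fixed $i$, these two conditional laws are the laws of the memory before the link under $\mu_j^+(f)$ and under $\mu^0$. The last three steps are the same in both cases. Averaging over $i$ bounds the distance between the final memories by $\tau$, and the triangle inequality completes the proof. ∎

The *half-width* of a set $\mathcal S$ in a coordinate is half the length of the smallest interval that contains its projection on that coordinate. We need one elementary fact about half-widths.

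**Lemma 3.4.** *Suppose that the projection of an ellipsoid on some coordinates contains a box with half-sides $b_i>0$. Then its half-widths $\omega_i$ in those coordinates satisfy $\sum_ib_i^2/\omega_i^2\le1$.*

*Proof.* The projection is a translate of some $\mathcal E(X)$ with $X_{ii}=\omega_i^2$. Passing to difference sets shows that $\mathcal E(X)$ contains the centered box. Averaging over its vertices gives $\sum_ib_i^2(X^{-1})_{ii}\le1$, and $(X^{-1})_{ii}\ge1/X_{ii}$. ∎

A *randomized* filter is a probability distribution over filters with $M$ bits. We only require it to satisfy (1.4) with probability $3/4$, for each data sequence and each $t$.

**Theorem 3.5.** *Under (3.1), every deterministic or randomized filter with $M$ bits has conservatism $\alpha\ge\frac12\rho^{L-1}$. If its outputs are ellipsoids, then $\alpha\ge\rho^L$.*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. The *plus input* consists of $d$ independent words, the $h$th drawn from $\mu_{L-1}^+(e_h)$. Its length $t$ is at most $2dN^{L-1}\le T$. By Lemma 3.2, the projection of $\mathcal S_t^0$ on $p^{(L)}$ contains $[-\sigma,\sigma]^d$.

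Choose $i\in\{1,\dots,d\}$ uniformly and independently. The *minus input* is defined in the same way, except that the $i$th word is drawn from $\mu_{L-1}^-(e_i)$. Register $L$ is never reset, so Lemma 3.1 gives

$$|e_i^Tp^{(L)}|\le\sigma\rho^{1-L}+8\delta T=2\sigma\rho^{1-L}\quad\text{on }\mathcal S_t^0. \tag{3.4}$$

Let $\omega_i$ be the half-width of $\hat{\mathcal S}_t$ in the coordinate $e_i^Tp^{(L)}$. Apply Lemma 3.3 to the $i$th word, conditioning on $i$, on the other words and on the randomness of the filter. The probability of any event determined by $\omega_i$ then differs between the two inputs by at most

$$(L-1)\tau\le\sqrt{(\log2)/8}<5/16. \tag{3.5}$$

Suppose that $\alpha<\frac12\rho^{L-1}$. The event $\omega_i\ge\sigma$ has probability at least $3/4$ on the plus input. By (3.4) it has probability at most $1/4$ on the minus input. This contradicts (3.5).

Suppose now that the outputs are ellipsoids and $\alpha<\rho^L$. Consider the event $\omega_i\ge2\sigma\rho$. By (3.4) it has probability at most $1/4$ on the minus input. On the plus input, Lemma 3.4 shows that a correct output has $\omega_h<2\sigma\rho$ for at most $4\rho^2\le d/4$ indices $h$. The event therefore has probability at least $9/16$, which again contradicts (3.5). ∎

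### 3.3. Filters in exact arithmetic

Filters are usually specified with real parameters, so it is natural to ask whether infinite precision helps. A *propagation filter* over a family $\mathcal F$ outputs sets $\hat{\mathcal S}_k\in\mathcal F$ such that $\hat{\mathcal S}_0$ contains the unit ball and

$$\hat{\mathcal S}_k\supseteq\{x:\ (x',x)\in\mathcal K_{k-1,k}(y)\text{ for some }x'\in\hat{\mathcal S}_{k-1}\}.$$

It may choose $\hat{\mathcal S}_k$ as any function of all the data received so far. Recall that the VC dimension of $\mathcal F$ is the largest size of a finite set all of whose subsets are cut out by members of $\mathcal F$.

**Theorem 3.6.** *Under (3.1), every propagation filter over a family of VC dimension $\nu\le M/\log_2T$ has conservatism $\alpha\ge\frac12\rho^{L-1}$.*

*Proof.* We prove the following claim by induction on $j$. Fix any past, and let $\mathcal P$ be a set of at most $2N^{L-1-j}$ $j$-points. Assume that each $p\in\mathcal P$ satisfies $|f^Tp^{(j+1)}|\le\sigma$ and is the first component of a feasible state in the current output. Then there is a restrictive level-$j$ word for $f$ after which the output contains $(p,p)$ for all $p\in\mathcal P$.

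For $j=0$ the probe has this property. Let $j\ge1$. By (F1), after reset$_j$ the output contains $(p[i],p)$ for all $p\in\mathcal P$ and all $i$.

Fix $c\in\{1,\rho\}^N$. By (F2), the induction hypothesis applies $N$ times in succession to the set $\{p[i]:p\in\mathcal P,\ c_i=1\}$. This gives restrictive words $U_1,\dots,U_N$, after which the output $\hat{\mathcal S}^c$ contains $(p[i],p[i])$ whenever $c_i=1$.

There are at most $2N^{L-1}<T$ points $(p[i],p[i])$ in total. By Sauer's lemma [21], the members of $\mathcal F$ cut out at most $T^\nu\le2^M<2^N$ subsets of them. So there are $c\ne c'$ for which $\hat{\mathcal S}^c$ and $\hat{\mathcal S}^{c'}$ contain the same such points.

After exchanging $c$ and $c'$ if necessary, choose $i$ with $c_i=1$ and $c_i'=\rho$. Use the subwords constructed for $c'$, followed by link$_j(f,i)$, reset$_j$ and idle. This word is restrictive. Nevertheless $\hat{\mathcal S}^{c'}$ contains every $(p[i],p[i])$, so by (F3) and (F1) the final output contains every $(p,p)$. This proves the claim.

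Apply the claim at time 0 with $j=L-1$, $f=e_1$ and the two $(L-1)$-points with $p^{(L)}=\pm\sigma e_1$. The output has half-width at least $\sigma$ in the coordinate $e_1^Tp^{(L)}$, while (3.4) holds with $i=1$. ∎

The usual families have polynomial VC dimension. For ellipsoids it is $O(n^2)$. Zonotopes and constrained zonotopes are projections $\{x:\exists\xi,\ Ex+F\xi\le b\}$. By Farkas' lemma, membership in such a set is determined by the signs of the minors of $[F,\ b-Ex]$. A Boolean combination of $s$ polynomial sign conditions of degree $D$ in $k$ parameters has VC dimension $O(k\log(2Ds))$ [22]. Here this is polynomial in the size of $(E,F,b)$.

## 4. Final Bound

We now combine the two previous sections. Let $\alpha_{\rm any}$ be the infimum of the conservatism over all filters with $M$ bits. Let $\alpha_{\rm ell}$ be the same infimum over those that output ellipsoids.

**Theorem 4.1.** *Let $L\ge2$, $n\ge128\log T$ and $\kappa\ge T^2$, and let $M_L$ be as in Theorem 2.4. If*

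$$M_L\le M\le\frac{(T/n)^{1/(L-1)}}{16L^2},$$

*then*

$$\Big(\frac n{32\log T}\Big)^{L/2}\le\alpha_{\rm ell}\le2(4n)^{L/2},\qquad \frac12\Big(\frac n{32\log T}\Big)^{(L-1)/2}\le\alpha_{\rm any}\le3(4n)^{(L-1)/2}.$$

*The upper bounds are achieved by the deterministic nested filter, and the lower bounds also hold for randomized filters.*

*Proof.* Since $M\ge M_L\ge n$, the assumptions imply (3.1). Apply Theorems 2.4 and 3.5. ∎

The next statement describes the trade-off asymptotically.

**Corollary 4.2.** *Let $n\to\infty$ with $\log T=n^{o(1)}$ and $\kappa=T^2$.*

*(i) Let $\gamma>1$ be a fixed non-integer. If $M=\lfloor T^{1/\gamma}\rfloor$ and $\log T/\log n\to\infty$, then*

$$\alpha_{\rm ell}=n^{\lceil\gamma\rceil/2+o(1)},\qquad\alpha_{\rm any}=n^{\lfloor\gamma\rfloor/2+o(1)}.$$

*(ii) Let $M=n^a$, where $a\ge3$ may depend on $n$. If $\log T/\log M\to\infty$, then*

$$T^{\frac{1-o(1)}{2a}}\le\alpha_{\rm any}\le\alpha_{\rm ell}\le T^{\frac{1+o(1)}{2a-4}}.$$

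*Proof.* For (i), take $L=\lceil\gamma\rceil$. Since $1/L<1/\gamma<1/(L-1)$ and $n=T^{o(1)}$, Theorem 4.1 applies for large $n$.

For (ii), write $T=n^b$, so that $b=n^{o(1)}$ and $b/a\to\infty$. The largest $L$ satisfying (3.1) is $(1+o(1))b/a$, and $\rho^2=n^{1-o(1)}$. Theorem 3.5 gives the lower bound.

For the upper bound, fix $0<\eta<1$ and take $L=\lceil b/(a-2-\eta)\rceil$. Then $M_L\le n^{a-\eta+o(1)}\le M$ for large $n$. Apply Theorem 2.4 and let $\eta\to0$. ∎

Part (i) shows that the exponent of $n$ is a staircase function of the memory. When $a\to\infty$, part (ii) gives $\log\alpha_{\rm ell}\sim\log n\,\log T/(2\log M)$. For the longest horizon allowed by (3.1), namely $T=\lfloor e^{n/128}\rfloor$, Theorem 3.5 shows that polynomial memory forces conservatism $2^{\Omega(n/\log n)}$.

## 5. Application to Single-Ellipsoid Recursions

The classical filters of [1, 2, 3] propagate one ellipsoid. Giving equal weight to all $4t$ constraints, as a Kalman recursion does, yields conservatism at most $2\sqrt T$. No rule for choosing the ellipsoid does much better, even in the plane. The mechanism is the one that makes invariant ellipsoids conservative for stiff systems [23].

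**Proposition 5.1.** *Let $n=2$, $T\ge20$ and $\kappa\ge T^2$. Every propagation filter over the family of ellipsoids has conservatism $\alpha\ge\sqrt{(T-1)/\log(4T)}$.*

*Proof.* We may assume $\alpha\le\sqrt T$. Put $s=1/T$, and take $A_k=\operatorname{diag}(1,0)$, $B_k=\operatorname{diag}(s^2,s)$, $C_1=(T,0)$, $C_k=0$ for $k>1$, and $y=0$. Then $\mathcal S_k^0\subseteq[-2s,2s]\times[-s,s]$.

The half-widths $\omega_k,\omega_k'$ of $\hat{\mathcal S}_k$ thus satisfy $\omega_k\le2\alpha s$ and $\omega_k'\le\alpha s$, while $\omega_1\ge s$. These sets contain the origin and are small enough that the state bound is inactive. For $k\ge2$, the set $\hat{\mathcal S}_k$ therefore contains a rectangle with half-sides $\omega_{k-1}$ and $s$.

Lemma 3.4 gives $\omega_{k-1}^2/\omega_k^2\le1-\alpha^{-2}\le e^{-1/\alpha^2}$. Multiplying these inequalities yields $e^{(T-1)/\alpha^2}\le4\alpha^2\le4T$. ∎

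In contrast, take $n=2$, $\kappa=T^2$ and $L=\lceil\sqrt{\log T}\rceil$ in Theorem 2.4. The nested filter then outputs ellipsoids with both conservatism and memory $e^{O(\sqrt{\log T})}=T^{o(1)}$.

## 6. Future Work and Conclusions

We have bounded the distance between the output of a recursive set-membership filter and the exact set, as a function of the memory of the filter. In the range of Theorem 4.1, nested analytic centers attain the optimal exponent of $n$. A constant log-determinant gap suffices for this, and neither more accurate optimization nor randomization improves that exponent. Richer set representations of polynomial size do not remove the wrapping effect either, even in exact arithmetic.

Three questions remain open. For $M=n^a$ with fixed $a$, Corollary 4.2 places the exponent of $T$ between $1/(2a)$ and $1/(2a-4)$ but does not determine it. The lower bounds of Section 3 require $n\ge128\log T$, so they do not settle the trade-off in fixed dimension. They also rely on sensor matrices that are not known in advance, and it would be useful to identify the classes of sensor schedules for which the growth in $T$ disappears.
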